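# Fundamental Limits of Two-layer Autoencoders Beyond Odd Activations, and When Gradient Descent Achieves Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shevchenko, Kögler, Hassani and Mondelli determined the smallest population risk of a two-layer autoencoder on isotropic Gaussian data under the assumption that the activation is odd. This assumption excludes ReLU and its smooth variants. We prove a lower bound that holds for every square-integrable activation, every width $n$ and every dimension $d$, and that reduces to their bounds in the odd case. For $n\le d$, orthogonal weight-tied matrices remain optimal whenever the even part of the activation has no more variance than its linear part, and this threshold is sharp. For ReLU, leaky ReLU, GELU, SiLU and softplus, we find the exact minimum for all $n$ and $d$. It is piecewise linear in $n/d$, and for $d<n\le 2d$ every minimizer consists of antipodal pairs of neurons together with an orthonormal set. We also prove that, for $n/d<1$, projected gradient descent reaches the optimum with a constant step size and with no restriction on the second Hermite coefficient. For $n/d>1$, the same algorithm applied to a ReLU autoencoder stays bounded away from the optimum for any dimension-independent number of steps.

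## 1 Introduction

Autoencoders learn a representation by reconstructing their own input. The two-layer model is the simplest one in which a non-linearity affects what can be reconstructed. We consider

$$\hat x(x)=A\sigma(Bx)+v,\qquad \mathcal R=\frac1d\,\mathbb E\|x-\hat x(x)\|_2^2,\qquad x\sim\mathcal N(0,I_d).\tag{1.1}$$

The encoder $B\in\mathbb R^{n\times d}$ has unit-norm rows, $A\in\mathbb R^{d\times n}$ is the decoder, and $r=n/d$ is the rate. The output bias $v$ only removes the mean. It vanishes at the optimum for odd $\sigma$, and in general omitting it changes the optimal risk by at most $1/d$.

For odd $\sigma$, Shevchenko, Kögler, Hassani and Mondelli [SKHM23] showed that the minimizers for $r\le1$ are the weight-tied orthogonal matrices, and that random tight frames are asymptotically optimal for $r>1$. They also proved that projected gradient descent converges for $r<1$, provided that the second Hermite coefficient of $\sigma$ is zero. ReLU satisfies neither hypothesis. This leaves the following questions.

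> *How small can the risk be when the activation has an even part? Which encoders are optimal, and does gradient descent find them?*

The lower bound in [SKHM23] treats one Hermite degree at a time, and it shows that every odd degree contributes an unavoidable error. No such statement holds for even degrees, because two neurons with weights $b$ and $-b$ can cancel all of them. Such a pair spends two neurons on one direction. A lower bound must therefore weigh every possible cancellation against the width that it consumes.

**Main contributions.** For ReLU, we prove that for every $n$ and $d$

$$\min\mathcal R=\begin{cases}1-\dfrac{\pi}{2(\pi-1)}\,r,& r\le1,\\[2mm] \dfrac{\pi-2}{2(\pi-1)}\,(2-r),&1\le r\le2,\\[2mm] 0,& r\ge2.\end{cases}\tag{1.2}$$

This formula is a special case of the following results.

- Theorem 4.2 gives a lower bound for all activations and all rates. It contains Theorem 4.2 and Proposition 4.3 of [SKHM23]. For $r\le 1$ it is tight whenever the variance of the even part of $\sigma$ is at most that of the linear part. Proposition 4.4 shows that this threshold cannot be raised.
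- Theorem 4.3 treats activations whose odd part is linear. It gives the exact minimum at all rates and classifies the minimizers for $1<r\le2$. For odd activations, the bound for $r>1$ is only known to be tight as $d\to\infty$.
- Theorem 4.5 removes the condition on the second Hermite coefficient from the convergence theorem of [SKHM23]. It also raises the admissible step size from $\Theta(d^{-1/2})$ to a constant. For $r>1$, it identifies a plateau that lies strictly above (1.2).

**Proof techniques.** We represent the even Hermite components by reflections built from anticommuting matrices. This lifts the autoencoder to two operators, each with normalized rank at most $n/2$. The first linear piece of (1.2) comes from their traces, and the second comes from their kernels. For gradient descent, the quadratic Hermite term creates an error of order one in operator norm, so it is not a small perturbation. We compare the dynamics with a spectral recursion in Frobenius norm instead. Exchangeability of the neurons and concentration of measure then turn averaged estimates into estimates for every row. These show that the operator-norm errors are summable in time.

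## 2 Related Work

**Theory of autoencoders.** The closest work is [SKHM23], whose formula for the risk and whose algorithm we use. The idea of comparing the dynamics with a recursion in a fixed eigenbasis is also due to that paper. We refer to its statements by their numbers in the first arXiv version. Kögler et al. [KSHM24] extended the analysis to sparse data for the sign activation. Nguyen [Ngu21] and Refinetti and Goldt [RG22] studied training, including with ReLU, at diverging and vanishing rates respectively. More recent papers address latent structure invisible to PCA [M+26], mean-field limits with a bottleneck [DBEM26] and learnable activations [LBI26]. To our knowledge, the minimum of (1.1) at proportional width has not been determined for ReLU.

**Inverting ReLU layers.** The identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ gives zero risk at $n=2d$. Puthawala et al. [P+22] showed that $2d$ is the smallest width of an injective ReLU layer. Formula (1.2) gives the exact error of linear decoding below this width. Pairs of opposite filters were observed in trained networks by Shang et al. [SSAL16].

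**Schur products and anticommuting matrices.** Vybíral [Vyb20] and Khare [Kha21] proved lower bounds for Schur products, and Khare derived them from the trace–rank inequality that we also use. The representation of a correlation matrix by anticommuting matrices is due to Tsirelson [Tsi87]. The associated positive semidefinite factorizations appear in [PSVW18]. Our contribution here is to combine these two tools into the sharp inequalities of Lemma B.1.

## 3 Preliminaries

**Notations.** The columns of $A$ are $a_1,\dots,a_n$, the rows of $B$ are $b_1,\dots,b_n$, and $P=BB^\top$. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the entrywise product, and $\mathrm{Diag}(X)$ for the diagonal part of $X$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The standard Gaussian measure on $\mathbb R$ is $\mu$, and $h_k$ are the orthonormal Hermite polynomials.

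**Setup.** Let $\sigma=\sum_{k\ge0}c_kh_k\in L^2(\mu)$, and let $\widehat{\mathcal R}$ be the infimum of the risk (1.1). For positively homogeneous activations such as ReLU, normalizing the rows of $B$ is no restriction. If $c_1=0$ then $\widehat{\mathcal R}=1$, so we assume $c_1\neq0$. Define

$$\alpha=\sum_{k\ge2\text{ even}}\frac{c_k^2}{c_1^2},\qquad \beta=\sum_{k\ge3\text{ odd}}\frac{c_k^2}{c_1^2},\qquad \tau=\alpha+\beta .$$

We assume $\tau>0$, which means that $\sigma$ is not affine. Odd activations have $\alpha=0$. Activations with a linear odd part have $\beta=0$.

ReLU equals $(z+|z|)/2$, so it has $\beta=0$ and $\alpha=1-2/\pi$. For leaky ReLU with slope $s\in[0,1)$, this value of $\alpha$ is multiplied by $(1-s)^2/(1+s)^2$. GELU, SiLU and softplus have odd part $z/2$, so they also have $\beta=0$. These three activations, as well as ELU, satisfy $|\sigma(z)+\sigma(-z)-2\sigma(0)|<2c_1|z|$ for $z\neq0$, which implies $\alpha<1$.

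Replacing $\sigma$ by $(\sigma-c_0)/c_1$ can be absorbed into $A$ and $v$, after which $v=0$ is optimal. From now on we take $c_0=0$, $c_1=1$ and $v=0$. We write $\mathcal R(A,B)$ for the risk and set

$$f(y)=\sum_{k\ge1}c_k^2y^k,\qquad f(1)=1+\tau .$$

The function $f$ acts entrywise on matrices.

## 4 Main Results

We start from the Hermite expansion of the risk, which is proved in Appendix A.

**Lemma 4.1.** *Let $q_k=\sum_{i,j}\langle a_i,a_j\rangle\langle b_i,b_j\rangle^k\ge0$. Then*

$$d\,\mathcal R(A,B)=d-2\,\mathrm{Tr}[AB]+\mathrm{Tr}[A^\top Af(P)]=\|I-AB\|_F^2+\sum_{k\ge2}c_k^2q_k.\tag{4.1}$$

*For the original uncentered activation and no output bias, the infimum of the risk lies in $[\widehat{\mathcal R},\widehat{\mathcal R}+1/d]$.*

For a fixed $B$, the optimal decoders are the solutions of $Af(P)=B^\top$. When $f(P)$ is invertible, the resulting risk is $1-d^{-1}\mathrm{Tr}[Pf(P)^{-1}]$.

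### 4.1 Fundamental Limits: Lower Bounds and Minimizers

Let $\mathcal H_{n,d}=\{(A,B):BB^\top=I,\ A=B^\top/f(1)\}$ be the set of weight-tied orthogonal pairs. Put $\bar\alpha=\min\{\alpha,1\}$ and

$$\Lambda(r)=\begin{cases}1+\bar\alpha,&r\le1,\\[1mm] \dfrac{(1+\bar\alpha)\,r}{1+\bar\alpha(r-1)},&1\le r\le2,\\[2mm] r,&r\ge2.\end{cases}$$

**Theorem 4.2.** *For every activation as in Section 3 and all $n,d\ge1$,*

$$\widehat{\mathcal R}\ \ge\ 1-\frac{r}{\Lambda(r)+\beta}.\tag{4.2}$$

*If $r\le1$ and $\alpha\le1$, then $\widehat{\mathcal R}=1-r/f(1)$, and this value is attained on $\mathcal H_{n,d}$. If moreover $\alpha<1$, there are no other minimizers.*

For $\alpha=0$ we have $\Lambda(r)=\max\{1,r\}$, which recovers both isotropic lower bounds of [SKHM23]. The next theorem shows that (4.2) is also sharp when $\beta=0$. Define

$$D_\alpha(r)=\max\Big\{1-\frac r{1+\alpha},\ \frac{\alpha}{1+\alpha}(2-r),\ 0\Big\}.$$

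**Theorem 4.3.** *Assume that $\beta=0$.*

1. *If $\alpha\le1$, then $\widehat{\mathcal R}=D_\alpha(r)$ for all $n,d$, and the infimum is attained.*
2. *If $\alpha<1$ and $d<n\le2d$, then $(A,B)$ is a minimizer if and only if its neurons $(a_i,b_i)$ are, up to order,*
$$\pm\big(\tfrac12u_j^*,\,u_j\big),\quad j\le n-d,\qquad\text{and}\qquad\big(\tfrac1{1+\alpha}w_l,\,w_l\big),\quad l\le2d-n.\tag{4.3}$$
*Here $(u_j)$ is a basis of unit vectors of a subspace $U$, $(u_j^*)$ is its dual basis in $U$, and $(w_l)$ is an orthonormal basis of $U^\perp$.*
3. *If $\alpha>1$ and $n$ is even, then $\widehat{\mathcal R}=\max\{1-r/2,0\}$, and this value is attained by $n/2$ antipodal pairs.*

Taking $\alpha=1-2/\pi$ gives (1.2). We sketch the argument here and give the complete proofs in Appendix B.

*Proof sketch of Theorems 4.2 and 4.3.* The even terms in (4.1) sum to $\alpha\sum_{i,j}\langle a_i,a_j\rangle P_{ij}G_{ij}$ for a correlation matrix $G$. There are traceless $N\times N$ reflections $\Gamma_i$ with $\mathrm{Tr}[\Gamma_i\Gamma_j]=NG_{ij}$. Consider

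$$T_\pm=\sum_ia_ib_i^\top\otimes(I\pm\Gamma_i).$$

The average of $T_+$ and $T_-$ is $AB\otimes I$, and their difference measures the even error. Each has rank at most $nN/2$. The trace–rank inequality for $T_+$ gives the bound for $r\le1$. For $r<2$ both operators have large kernels, and testing against the projections onto these kernels gives the second bound. The equality case of this last step forces the structure (4.3). ∎

The constant $1$ in the condition $\alpha\le1$ is optimal for every value of $\beta$.

**Proposition 4.4.** *Let $2\le n\le d$. If $f(y)>0$ for some $y\in(-1,0)$, then the elements of $\mathcal H_{n,d}$ are not minimizers. For every $\alpha>1$ and $\beta\ge0$, some activation with these parameters has this property.*

### 4.2 When Gradient Descent Achieves the Lower Bound

We study the projected gradient descent of [SKHM23]:

$$A_t=B_t^\top f(B_tB_t^\top)^{-1},\qquad B_{t+1}=\mathrm{proj}(B_t-\eta\nabla_t).\tag{4.4}$$

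Here $\nabla_t$ is the gradient of $d\,\mathcal R(A_t,\cdot)$ at $B_t$ along the product of unit spheres, and $\mathrm{proj}$ normalizes the rows. The rows of $B_0$ are independent and uniform on the sphere, which is the row-normalized Gaussian initialization. Write $P_t=B_tB_t^\top$, $\mathcal R_t=\mathcal R(A_t,B_t)$ and

$$\mathcal R_{\rm fr}(r)=1-\frac r{\max\{1,r\}+\tau}.$$

**Theorem 4.5.** *Assume that $c_k\ne0$ for some $k\ge3$, and fix $r>0$. There are $\eta_0,C,c>0$, depending only on $f$ and $r$, such that the following holds for any step size $\eta\in[1/d,\eta_0]$.*

1. *If $r<1$, then with probability at least $1-Ce^{-cd}$ all iterates are well defined and*
$$\|P_t-I\|_{op}\le Ce^{-c\eta t}\qquad\text{for all }t\ge0.$$
2. *For any $r$ and any $\varepsilon>0$, there is $T_0=T_0(f,r,\varepsilon)$ such that for every fixed $T\ge T_0$, with probability tending to one as $d\to\infty$,*
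$$\mathcal R_t\ge\mathcal R_{\rm fr}(r)-\varepsilon\quad(0\le\eta t\le T),\qquad \mathcal R_t\le\mathcal R_{\rm fr}(r)+\varepsilon\quad(T_0\le\eta t\le T).$$
*If $r=1$, then also $\|P_t-I\|_F^2\le\varepsilon d$ for $T_0\le \eta t\le T$.*

*Proof sketch.* Let $\nu_t$ be the largest row norm of $P_t-I$. One step of (4.4) moves every eigenvalue of $P_t$ towards $1$, up to a multiplicative error $1+O(\eta\nu_t^2)$. On bounded time intervals, $P_t$ is a Lipschitz and permutation-equivariant function of $B_0$. Hence all rows behave alike, and $\nu_t^2$ is close to the variance of the spectrum in an explicit recursion. For $r<1$ this variance decays exponentially, so $\sum_t\eta\nu_t^2$ is bounded independently of the length of the interval. The spectrum thus stays in a fixed compact subset of $(0,\infty)$ until $\nu_t$ is small, and a local contraction then takes over. Part 2 is read off the same recursion. The complete proof is in Appendix C. ∎

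**Rates $r\le1$.** Suppose that $\alpha\le1$. Theorems 4.2 and 4.5 show that, for $r<1$ and $\eta=\eta_0$, the algorithm comes within $\varepsilon$ of the set of global minimizers in $O(\log(1/\varepsilon))$ steps. The corresponding count in [SKHM23, Theorem 4.6] is $O(\sqrt d\log(1/\varepsilon))$, under the assumption $c_2=0$. At $r=1$, we obtain optimality up to an arbitrarily small error as $d\to\infty$.

The statement of that earlier theorem allows even terms of degree at least four and calls $P=I$ the global optimum. This last assertion needs an additional hypothesis such as $\alpha\le1$, since by Proposition 4.4 it fails for $f(y)=y+2y^4$.

**Rates $r>1$.** Suppose that $\beta=0$ and $\alpha\le1$. For every $r>1$,

$$\mathcal R_{\rm fr}(r)=\frac\alpha{r+\alpha}>D_\alpha(r),$$

because $(2-r)(r+\alpha)<1+\alpha$. So no dimension-independent number of steps brings (4.4) close to the optimum. For ReLU at $r=2$, the plateau is at $(\pi-2)/(3\pi-2)\approx0.154$, while the minimum is $0$.

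One can close this gap for $1<r\le2$ by training only $d$ neurons, appending the negatives of $n-d$ of them, and refitting the decoder. The resulting risk is at most

$$D_\alpha(r)+(1+\alpha)\,d^{-1}\|P_t-I\|_F^2,\tag{4.5}$$

as shown in Appendix B.3. The last term is arbitrarily small by part 2 of Theorem 4.5.

## 5 Discussion

**The role of the even part.** Suppose that $\beta=0$. The first neuron placed on a direction recovers a fraction $1/(1+\alpha)$ of its variance, and the opposite neuron recovers the remaining fraction $\alpha/(1+\alpha)$. Theorem 4.3 says that no arrangement of neurons improves on this simple allocation. The threshold $\alpha=1$ is the point at which the second neuron becomes as valuable as the first.

**What remains open.** We do not claim that (4.2) is tight when $r>1$ and $\alpha,\beta$ are both positive, or when $\alpha>1$ and $\beta>0$. By Proposition 4.4, the condition $f\le0$ on $[-1,0]$ is necessary for orthogonal encoders to be optimal, and we do not know whether it is sufficient. Theorem 4.5 does not exclude an escape from the plateau at times that grow with $d$. Finally, all our results concern the population risk on isotropic data.

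## References

[DBEM26] S. Das, R. Bilas, P. Esser, S. Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[Kha21] A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.*, 2021.

[KSHM24] K. Kögler, A. Shevchenko, H. Hassani, M. Mondelli. Compression of structured data with autoencoders: provable benefit of nonlinearities and depth. ICML 2024.

[LBI26] H. Lee, G. Braun, M. Imaizumi. Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[M+26] V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.

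[MP67] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.

[Ngu21] P.-M. Nguyen. Analysis of feature learning in weight-tied autoencoders via the mean field lens. Preprint, 2021.

[P+22] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *JMLR*, 2022.

[PSVW18] A. Prakash, J. Sikora, A. Varvitsiotis, Z. Wei. Completely positive semidefinite rank. *Math. Program.*, 2018.

[RG22] M. Refinetti, S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. ICML 2022.

[SKHM23] A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML 2023; arXiv:2212.13468.

[SSAL16] W. Shang, K. Sohn, D. Almeida, H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. ICML 2016.

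[Tsi87] B. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.*, 1987.

[Vyb20] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.

## A Closed Form for the Population Risk

*Proof of Lemma 4.1.* For unit vectors $b,b'$, we have $\mathbb E[h_k(\langle b,x\rangle)h_l(\langle b',x\rangle)]=\delta_{kl}\langle b,b'\rangle^k$. Hence $\mathbb E[\sigma(Bx)\sigma(Bx)^\top]=f(P)$ and $\mathbb E[\sigma(Bx)x^\top]=B$. Expanding the square gives (4.1), because $q_k=\|\sum_ia_i\otimes b_i^{\otimes k}\|^2$ and $q_1=\|AB\|_F^2$.

For the last claim, fix $B$. The optimal risk is $1-d^{-1}\sum_j\|\mathrm{Proj}_Vx_j\|_{L^2}^2$, where $V$ is the span of the features available to the decoder. Adding the constant feature enlarges $V$ by at most one orthogonal unit vector $u$. The sum then grows by $\sum_j\langle u,x_j\rangle_{L^2}^2$, which is at most $1$ by Bessel's inequality. ∎

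## B Proofs of the Lower Bounds (Section 4.1)

If a square matrix $X$ has rank at most $\rho$, then

$$(\mathrm{Tr}X)^2\le\rho\,\|X\|_F^2.\tag{B.1}$$

This is the Cauchy–Schwarz inequality for $X$ and the orthogonal projection onto its row space. When $\mathrm{Tr}X\ne0$, equality forces $X$ to be a multiple of an orthogonal projection of rank $\rho$. Throughout this appendix, $s=\mathrm{Tr}[AB]$.

### B.1 The Key Inequalities

**Lemma B.1.** *Let $A\in\mathbb R^{d\times n}$, let $B\in\mathbb R^{n\times d}$, and let $G$ be an $n\times n$ correlation matrix. Put $e=\sum_{i,j}\langle a_i,a_j\rangle\langle b_i,b_j\rangle G_{ij}$. Then $e\ge0$, and for every $\alpha\in[0,1]$,*

$$\|AB\|_F^2+e\ge\frac{2s^2}n,\tag{B.2}$$

$$\|I-AB\|_F^2+\alpha e\ge d\,D_\alpha(n/d).\tag{B.3}$$

*Proof.* **The lift.** Let $N=2^n$. For $k\le n$, define

$$\gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-k)}.$$

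These matrices are real, symmetric and traceless, and $\gamma_k\gamma_l+\gamma_l\gamma_k=2\delta_{kl}I$. Write $G_{ij}=\langle g_i,g_j\rangle$ with unit vectors $g_i\in\mathbb R^n$, and set $\Gamma_i=\sum_k(g_i)_k\gamma_k$. Then

$$\Gamma_i^2=I,\qquad \mathrm{Tr}\,\Gamma_i=0,\qquad \mathrm{Tr}[\Gamma_i\Gamma_j]=NG_{ij}.$$

In particular, the $\pm1$ eigenspaces $V_i^\pm$ of $\Gamma_i$ have dimension $N/2$.

For operators on $\mathbb R^d\otimes\mathbb R^N$, we use the inner product $\langle X,Y\rangle=N^{-1}\mathrm{Tr}[X^\top Y]$ and its norm $\|\cdot\|$. Define

$$X=AB\otimes I,\qquad E=\sum_ia_ib_i^\top\otimes\Gamma_i,\qquad T_\pm=X\pm E=\sum_ia_ib_i^\top\otimes(I\pm\Gamma_i).$$

Then $\|X\|^2=\|AB\|_F^2$, $\|E\|^2=e$ and $\langle X,E\rangle=0$. Moreover, $\mathrm{Tr}\,T_\pm=Ns$ and $\operatorname{rank}T_\pm\le nN/2$.

**The trace bound.** Applying (B.1) to $T_+$ gives $N^2s^2\le\frac{nN}2\cdot N(\|AB\|_F^2+e)$, which is (B.2). Applying it to $AB$ gives $\|AB\|_F^2\ge s^2/n$. A convex combination of these two inequalities yields

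$$\|I-AB\|_F^2+\alpha e\ge d-2s+(1+\alpha)\frac{s^2}n\ge d-\frac n{1+\alpha}.$$

**The kernel bound.** It remains to prove that the left side of (B.3) is at least $\lambda m$, where $m=2d-n$ and $\lambda=\alpha/(1+\alpha)$. We may assume $m>0$ and $\alpha>0$.

Choose subspaces $K_\pm\subseteq\ker T_\pm$ of dimension $mN/2$, and let $\Pi_\pm$ be the orthogonal projections onto them. Put $R=I-X$. Then $(R\mp E)\Pi_\pm=\Pi_\pm$. Taking traces and adding the two identities gives

$$m=\langle R,\Pi_++\Pi_-\rangle+\langle E,\Pi_--\Pi_+\rangle.$$

Let $\omega=\langle\Pi_+,\Pi_-\rangle\ge0$. By the Cauchy–Schwarz inequality and $\alpha\le1$,

$$m^2\le\big(\|R\|^2+\alpha\|E\|^2\big)\Big(m+2\omega+\frac{m-2\omega}\alpha\Big)\le\big(\|R\|^2+\alpha\|E\|^2\big)\frac m\lambda.\tag{B.4}$$

Since $\|R\|^2=\|I-AB\|_F^2$, this proves the claim. ∎

### B.2 Proof of Theorem 4.2

If $\alpha>0$, we apply Lemma B.1 with

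$$G=\frac1\alpha\sum_{k\ge2\text{ even}}c_k^2P^{\circ(k-1)},\tag{B.5}$$

which is a correlation matrix by the Schur product theorem. If $\alpha=0$, we take $G=I$. In both cases $\sum_{k\text{ even}}c_k^2q_k=\alpha e$.

For odd $k=2l+1$, the matrix $\sum_i(a_i\otimes b_i^{\otimes l})(b_i^{\otimes(l+1)})^\top$ has rank at most $n$, trace $s$ and squared Frobenius norm $q_k$. Hence $q_k\ge s^2/n$. This is the estimate for odd degrees from [SKHM23].

Put $q=\|AB\|_F^2+\bar\alpha e$, and note that $1-D_{\bar\alpha}(r)=r/\Lambda(r)$. Inequality (B.3), applied to $(tA,B)$ with parameter $\bar\alpha$, gives $t^2q-2ts+n/\Lambda(r)\ge0$ for all real $t$. Thus $q\ge\Lambda(r)s^2/n$, and

$$d\,\mathcal R(A,B)\ge d-2s+(\Lambda(r)+\beta)\frac{s^2}n\ge d-\frac n{\Lambda(r)+\beta}.$$

This proves (4.2). If $r\le1$ and $\alpha\le1$, then $\Lambda(r)+\beta=f(1)$, and (4.1) shows that equality holds on $\mathcal H_{n,d}$.

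Now let $r\le1$ and $\alpha<1$, and let $(A,B)$ be a minimizer. We have

$$d\,\mathcal R(A,B)=d-2s+(1-\alpha)q_1+\alpha(q_1+e)+\sum_{k\ge3\text{ odd}}c_k^2q_k .$$

By (B.2) and the estimate for odd degrees, optimality forces $s=n/f(1)$ and $q_1=s^2/n$. By the equality case of (B.1), $f(1)AB$ is an orthogonal projection of rank $n$. So $B$ has rank $n$, and this projection is onto the row space of $B$. Therefore $f(1)BAB=B$, which gives $f(1)BA=I$.

Multiplying the optimality condition $Af(P)=B^\top$ on the left by $B$ now gives $f(P)=f(1)P$. For $i\ne j$ we have $|P_{ij}|<1$, as $B$ has full row rank. Since $\tau>0$, we also have $|f(y)|<f(1)|y|$ for $0<|y|<1$. Hence $P=I$ and $A=B^\top/f(1)$. ∎

### B.3 Proof of Theorem 4.3

**Parts 1 and 3.** For $\beta=0$, the bound (4.2) equals $D_{\bar\alpha}(r)$. Also, $\sigma(z)-\sigma(-z)=2z$. Thus the pairs in (4.3) reproduce the projection of $x$ onto $U$ exactly, and each $w_l$ leaves a squared error $\alpha/(1+\alpha)$. This attains $D_\alpha(r)$ for $d\le n\le2d$. The case $n\le d$ is contained in Theorem 4.2. For $n>2d$, we give the surplus neurons zero decoder weights. For part 3, we use $\min\{n/2,d\}$ pairs along orthonormal directions.

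The same computation proves (4.5). Let $B$ be any $d\times d$ encoder, and append the negatives of its first $p=n-d$ rows. Use the decoder columns $\pm b_i/2$ for the pairs and $b_i/(1+\alpha)$ for the other neurons. With $\theta_i=1$ for $i\le p$ and $\theta_i=1/(1+\alpha)$ otherwise,

$$d\,\mathcal R=d-2\sum_i\theta_i+\sum_{i,j}\theta_i\theta_jP_{ij}^2+\sum_{i,j>p}\theta_i\theta_jP_{ij}\big(f(P_{ij})-P_{ij}\big).$$

The terms with $i\ne j$ sum to at most $(1+\alpha)\|P-I\|_F^2$, and the others sum to $d\,D_\alpha(r)$.

**Part 2.** Let $(A,B)$ be a minimizer. We use the notation of Lemma B.1, with $G$ given by (B.5). Assume first that $m=2d-n>0$.

*Step 1: the equality case.* Both inequalities in (B.4) are equalities. Since $\alpha<1$, this gives $\omega=0$, that is, $K_+\perp K_-$. Equality in the Cauchy–Schwarz inequality then gives

$$R=\lambda(\Pi_++\Pi_-),\qquad E=(1-\lambda)(\Pi_--\Pi_+).$$

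Since $R=(I-AB)\otimes I$, there is an orthogonal projection $\Pi$ of rank $m$ on $\mathbb R^d$ such that

$$\Pi_++\Pi_-=\Pi\otimes I,\qquad AB=I-\lambda\Pi,\qquad T_\pm=I-\Pi_\pm+(1-2\lambda)\Pi_\mp.\tag{B.6}$$

So $T_\pm$ is symmetric, its kernel is $K_\pm$, and its rank is $nN/2$. Its row space lies in $\sum_ib_i\otimes V_i^\pm$, and its column space lies in $\sum_ia_i\otimes V_i^\pm$. Counting dimensions, we obtain the direct sums

$$K_\pm^\perp=\bigoplus_ib_i\otimes V_i^\pm=\bigoplus_ia_i\otimes V_i^\pm.\tag{B.7}$$

If $b_i=b_j$ with $i\neq j$, then $G_{ij}=1$ and $\Gamma_i=\Gamma_j$, which contradicts directness. Hence $P_{ij}<1$ for $i\ne j$. Only odd powers occur in (B.5), so also $G_{ij}<1$.

*Step 2: the unpaired neurons.* By (B.6) and (B.7), we have $(\Pi b_i)\otimes V_i^+\subseteq K_-$ and $(\Pi b_j)\otimes V_j^-\subseteq K_+$. For $i\ne j$, the spaces $V_i^+$ and $V_j^-$ are not orthogonal, because

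$$\mathrm{Tr}[(I+\Gamma_i)(I-\Gamma_j)]=N(1-G_{ij})>0.$$

As $K_+\perp K_-$, the vectors $\Pi b_i$ must be pairwise orthogonal. The same argument applies to the vectors $\Pi a_i$. Each of these two families therefore has at most $m$ nonzero members.

On the other hand, $\sum_i(\Pi a_i)(\Pi b_i)^\top=(1-\lambda)\Pi$ has rank $m$. So both families are nonzero on the same set $\mathcal I$ of $m$ indices and vanish elsewhere. The identities $\Pi AB(I-\Pi)=0$ and $(I-\Pi)AB\,\Pi=0$ then show that $b_i$ and $a_i$ lie in the range of $\Pi$ for $i\in\mathcal I$. Thus $(b_i)_{i\in\mathcal I}$ is an orthonormal basis of this range, and $a_i=(1-\lambda)b_i=b_i/(1+\alpha)$.

*Step 3: the pairs.* Let $U=\ker\Pi$, which has dimension $p=n-d$. The remaining $2p$ neurons have $a_i,b_i\in U$. By (B.6),

$$\sum_{i\notin\mathcal I}X_i=I\quad\text{on }U\otimes\mathbb R^N,\qquad\text{where } X_i=a_ib_i^\top\otimes(I+\Gamma_i).\tag{B.8}$$

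If $n=2d$, zero risk gives $R=E=0$, so (B.8) holds with $U=\mathbb R^d$ and $\mathcal I=\emptyset$. The rest of the argument covers both cases.

Factor $X_i=L_iM_i^\top$, where $L_i$ and $M_i$ have size $pN\times N/2$. The concatenated matrices $L$ and $M$ are square, and $LM^\top=I$. Hence $M^\top L=I$. It follows that $\mathrm{Tr}X_i=N/2$, and that $X_iX_j=0$ for $i\ne j$.

The first fact says that $\langle a_i,b_i\rangle=1/2$. The second gives $\langle b_i,a_j\rangle(I+\Gamma_i)(I+\Gamma_j)=0$. Taking the trace, we see that $\langle b_i,a_j\rangle\ne0$ forces $G_{ij}=-1$, and hence $b_j=-b_i$.

Since $\sum_{j\notin\mathcal I}a_jb_j^\top$ is the identity on $U$, for $i\notin\mathcal I$ we have

$$b_i=\tfrac12b_i+\sum_{j\notin\mathcal I,\ j\ne i}\langle b_i,a_j\rangle b_j.$$

So each of these $2p$ rows has its negative among the others. As they span $U$, they form $p$ pairs $\pm u_j$ along a basis of $U$. The inner products $\langle b_i,a_j\rangle$ found above identify the decoder columns as $\pm u_j^*/2$. The converse was checked in part 1. ∎

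### B.4 Proof of Proposition 4.4

Take two rows with inner product $y$. Let the other rows be orthonormal and orthogonal to both. The first two contribute

$$\frac{2\big(f(1)-yf(y)\big)}{f(1)^2-f(y)^2}>\frac2{f(1)}$$

to $\mathrm{Tr}[Pf(P)^{-1}]$, and every other row contributes $1/f(1)$. So the risk is smaller than on $\mathcal H_{n,d}$.

For the last claim, take $\sigma=h_1+\sqrt\alpha\,h_2+\sqrt\beta\,h_k$ and $y\in(-1,-1/\alpha)$. Then $f(y)=y+\alpha y^2+\beta y^k>0$ for all large odd $k$. ∎

## C Convergence of Projected Gradient Descent (Theorem 4.5)

The constants $C,c,C_i>0$ depend only on $f$ and $r$. We write $\mathrm{tr}=n^{-1}\mathrm{Tr}$ and

$$g(y)=f(y)-y,\qquad \psi(\lambda)=\frac{2\tau}{(\lambda+\tau)^2},\qquad k_\theta(\lambda)=1+\eta(\psi(\lambda)-\theta).$$

The functions $f,g,g'$ act entrywise on matrices, and all other functions act on the spectrum. Both $\psi$ and $\lambda\psi'(\lambda)$ are bounded on $[0,\infty)$. We can therefore choose $\eta_0\le1$ so that, for every $\theta\in[0,\psi(0)]$,

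$$\tfrac12\le k_\theta\le\tfrac32\quad\text{and}\quad\lambda\mapsto\lambda k_\theta(\lambda)^2\text{ is increasing on }[0,\infty).\tag{C.1}$$

Put $M_0=2(1+\sqrt r)^2$. For a correlation matrix $P$, define

$$Z=P-I,\qquad\chi(P)=\max_{i,j}|Z_{ij}|,\qquad\nu(P)=\max_i\|Ze_i\|_2,$$

where $e_i$ are the standard basis vectors. We call $P$ **regular** if $\nu^2\le M_0+1$ and $\chi\nu^2\le1/8$. Since $\chi\le\nu$, a regular matrix has $\chi\le1/2$, and every $P$ with $\nu\le1/2$ is regular.

Let $P$ be regular and put $F=f(P)$. For $k\ge3$, the absolute off-diagonal row sums of $P^{\circ k}$ are at most $1/8$. By the assumption on $\sigma$, it follows that $F\succeq P+cI$. Thus the step (4.4) is well defined, and $W:=A^\top A=F^{-1}PF^{-1}$ satisfies $0\preceq W\preceq F^{-1}\preceq CI$.

Before projection onto the tangent space, the gradient in $b_i$ is $2\sum_{j\ne i}W_{ij}f'(P_{ij})b_j-2a_i$, where $A^\top=F^{-1}B$. After projection we get $-\nabla=SB$, where

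$$Y=2\big(F^{-1}-W-W\circ g'(Z)\big),\qquad S=Y-\mathrm{Diag}(YP).$$

Since $\mathrm{Diag}(SP)=0$, the next Gram matrix is

$$P^+=J(I+\eta S)P(I+\eta S)J,\qquad J=\big(I+\eta^2\,\mathrm{Diag}(SPS)\big)^{-1/2}.\tag{C.2}$$

### C.1 One Step

**Lemma C.1.** *If $P$ is regular, then*

$$\|Y-\psi(P)\|_F\le C\chi\sqrt n,\qquad\|S-\psi(P)+\psi(1)I\|_{op}\le C\nu^2.$$

*Proof.* We have $F=P+\tau I+g(Z)$. On $[-1/2,1/2]$, we have $|g(y)|\le\tau y^2$ and $|g'(y)|\le C|y|$. Bounding row sums gives $\|g(Z)\|_{op}\le\tau\nu^2$. Also, $\|g(Z)\|_F\le C\chi\sqrt n$.

Let $H=(P+\tau I)^{-1}$. Then $\|HP\|_{op}\le1$ and

$$F^{-1}-H=-F^{-1}g(Z)H,\qquad W-HPH=-F^{-1}g(Z)HPF^{-1}-HPF^{-1}g(Z)H.$$

Both differences are therefore at most $C\nu^2$ in operator norm and at most $C\chi\sqrt n$ in Frobenius norm.

The function $\lambda/(\lambda+\tau)^2$ is Lipschitz on $[0,\infty)$, so $\|(W-(1+\tau)^{-2}I)e_i\|_2\le C\nu$. The matrix $g'(Z)$ has zero diagonal. By the Cauchy–Schwarz inequality, the absolute row sums of the symmetric matrix $W\circ g'(Z)$ are at most $C\nu^2$. Its Frobenius norm is at most $C\chi\|W\|_F\le C\chi\sqrt n$.

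Since $2(H-HPH)=\psi(P)$, we obtain the first claim and the bound $\|Y-\psi(P)\|_{op}\le C\nu^2$. As $\|Pe_i\|_2\le C$, it follows that $(YP)_{ii}=(P\psi(P))_{ii}+O(\nu^2)$. Finally, $\lambda\psi(\lambda)$ has a bounded second derivative, $Z_{ii}=0$ and $(Z^2)_{ii}\le\nu^2$. A Taylor expansion at $\lambda=1$ gives $(P\psi(P))_{ii}=\psi(1)+O(\nu^2)$, which proves the second claim. ∎

**Lemma C.2.** *Let $\eta_0$ be small enough, and let $P$ be regular with $\|P\|_{op}\le M$. Then*

$$\lambda_{\max}(P^+)\le e^{C_1\eta\nu^2}\lambda_{\max}(P),\qquad\lambda_{\min}(P^+)\ge e^{-C_1M\eta\nu^2}\lambda_{\min}(P).\tag{C.3}$$

*If also $\lambda_{\min}(P)\ge m>0$, then with $\kappa=\min\{1,m|\psi'(M)|\}$,*

$$\begin{aligned}\nu(P^+)&\le(1-\kappa\eta)\,\nu+C_1M^2\eta\nu^2,\\ \|P^+-I\|_{op}&\le(1-\kappa\eta)\,\|P-I\|_{op}+C_1M^2\eta\nu^2.\end{aligned}\tag{C.4}$$

*The constants $\eta_0$ and $C_1$ do not depend on $m$ or $M$.*

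*Proof.* Let $k=k_{\psi(1)}$ and $\varphi(\lambda)=\lambda k(\lambda)^2$. By (C.1), and because $\psi$ is decreasing, $\varphi(\lambda)$ lies between $\lambda$ and $1$. Since $\mathrm{tr}P=1$, the spectrum of $\varphi(P)$ lies in $[\lambda_{\min}(P),\lambda_{\max}(P)]$.

Lemma C.1 gives $I+\eta S=(I+\Delta)k(P)$ with $\|\Delta\|_{op}\le C\eta\nu^2$, which is at most $1/2$ for small $\eta_0$. It also gives $\|Se_i\|_2\le C\nu$, so $0\le(SPS)_{ii}\le CM\nu^2$. Now

$$P^+=J(I+\Delta)\varphi(P)(I+\Delta)^\top J,\qquad(1+CM\eta^2\nu^2)^{-1/2}I\preceq J\preceq I.$$

This proves (C.3), and it shows that $\|P^+-\varphi(P)\|_{op}\le C_1M^2\eta\nu^2$.

On $[m,M]$ we have $|\varphi(\lambda)-\lambda|\ge\lambda\eta|\psi(\lambda)-\psi(1)|\ge\kappa\eta|\lambda-1|$. Hence $|\varphi(\lambda)-1|\le(1-\kappa\eta)|\lambda-1|$, and (C.4) follows from the spectral theorem. ∎

### C.2 Comparison with a Spectral Recursion

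For $Q\succeq0$ with $\mathrm{tr}\,Q=1$, define

$$\bar S=\psi(Q)-\mathrm{tr}[Q\psi(Q)]\,I,\qquad Q^\sharp=\frac{(I+\eta\bar S)Q(I+\eta\bar S)}{1+\eta^2\,\mathrm{tr}[\bar SQ\bar S]}.$$

Then $\mathrm{tr}\,Q^\sharp=1$. Set $Q_0=P_0$ and $Q_{t+1}=Q_t^\sharp$. Let $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ be the eigenvalues of $Q_t$.

**Lemma C.3.** *If $\lambda_1(0)\le M_0$, then $\operatorname{rank}Q_t$ is constant and $1\le\lambda_1(t)\le M_0$. There is $\rho=\rho(f,r)>0$ such that, whenever $\lambda_j(0)>0$,*

$$0\le\lambda_1(t)-\lambda_j(t)\le\frac{M_0^2}{\lambda_j(0)}\,e^{-\rho\eta t}.$$

*Proof.* Let $\theta=\mathrm{tr}[Q\psi(Q)]\in[0,\psi(0)]$. One step maps an eigenvalue $\lambda$ to $\lambda k_\theta(\lambda)^2/\mathrm{tr}[Qk_\theta(Q)^2]$. By (C.1), this preserves the rank and the order of the eigenvalues. Since $k_\theta$ is decreasing, the denominator is at least $k_\theta(\lambda_1)^2$, so $\lambda_1$ does not increase.

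Let $y=\lambda_j/\lambda_1$. As $1\le\lambda_1\le M_0$, we have $\psi(\lambda_j)-\psi(\lambda_1)\ge|\psi'(M_0)|(1-y)$. The next value of this ratio therefore satisfies $y^\sharp\ge y(1+c\eta(1-y))$. It follows that

$$\frac1{y^\sharp}-1\le\Big(\frac1y-1\Big)\frac{1-c\eta y}{1+c\eta(1-y)}\le\frac1{1+c\eta}\Big(\frac1y-1\Big).$$

We iterate this inequality and use $\lambda_1-\lambda_j\le M_0(1/y-1)$. ∎

**Lemma C.4.** *Fix $T,\delta>0$. There are $C',c'>0$, depending only on $f,r,T,\delta$, such that the following holds with probability at least $1-C'e^{-c'd}$. We have $\|P_0\|_{op}\le M_0$, and for all $t\le T/\eta$ the matrix $P_t$ is regular and satisfies*

$$\chi(P_t)\le\delta,\qquad\|P_t-Q_t\|_F\le\delta\sqrt n,\qquad\nu(P_t)^2\le\mathrm{tr}[(Q_t-I)^2]+\delta.$$

*Proof.* In this proof, $L$ denotes constants that depend only on $f,r,T$. Let $\mathcal G_t$ be the event that $\|P_0\|_{op}\le M_0$ and $P_0,\dots,P_{t-1}$ are regular. It is invariant under permutations of the rows of $B_0$. For $t\le T/\eta$, inequality (C.3) shows that on $\mathcal G_t$

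$$\|P_s\|_{op}\le M_T:=M_0e^{C_1(M_0+1)T}\qquad\text{for all }s\le t.$$

*Step 1: Lipschitz bounds.* Call a matrix-valued map tame if it is bounded by $L$ in operator norm and is $L$-Lipschitz in Frobenius norm. Tameness is preserved by sums, by products, by the maps $\mathrm{Diag}$ and $X\mapsto(\mathrm{tr}X)I$, and by inversion when the inverse is bounded. It is also preserved by entrywise products, since

$$\|X\circ X'\|_{op}\le\|X\|_{op}\|X'\|_{op},\qquad \|X\circ X'\|_F\le\|X\|_{op}\|X'\|_F.$$

Consider the regular matrices $P$ with $\|P\|_{op}\le M_T$. On this set, $g(Z)$ and $g'(Z)$ are tame. Indeed, $g$ and $g'$ are Lipschitz on $[-1/2,1/2]$, and both $g(Z)$ and $g'(Z)-2c_2^2Z$ have absolute row sums at most $C\nu^2$. Hence $Y$ and $S$ are tame.

Next, $J=I+\eta\, h(\mathrm{Diag}(SPS))$, where $h(y)=((1+\eta^2y)^{-1/2}-1)/\eta$ is $1$-Lipschitz on $[0,\infty)$ and $h(0)=0$. By (C.2), the map $(P^+-P)/\eta$ is tame, uniformly in $\eta$. The same holds for $(Q^\sharp-Q)/\eta$ on $\{Q\succeq0:\mathrm{tr}\,Q=1,\ \|Q\|_{op}\le M_T\}$.

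Both update maps are thus $(1+L\eta)$-Lipschitz. On $\mathcal G_t$, the four matrices

$$P_t,\qquad Z_t^2,\qquad Y_{t-1}P_{t-1},\qquad S_{t-1}P_{t-1}S_{t-1}\tag{C.5}$$

are therefore tame and permutation-equivariant functions of $B_0$. For $t=0$, we keep only the first two.

*Step 2: the error of one step.* Write $\mathrm{dev}(X)=\max_{i,j}|X_{ij}-(\mathrm{tr}X)\delta_{ij}|$, so that $\mathrm{dev}(P)=\chi(P)$. Let $\bar S$ be evaluated at $P$. By Lemma C.1 and the bound $|\mathrm{tr}X|\le\|X\|_F/\sqrt n$,

$$\|S-\bar S\|_F\le L\sqrt n\,\big(\chi(P)+\mathrm{dev}(YP)\big),$$

$$\|\mathrm{Diag}(SPS)-\mathrm{tr}[\bar SP\bar S]\,I\|_F\le\sqrt n\,\mathrm{dev}(SPS)+L\|S-\bar S\|_F.$$

The matrix $P^\sharp$ is given by (C.2) with $S$ replaced by $\bar S$ and $\mathrm{Diag}(SPS)$ replaced by $\mathrm{tr}[\bar SP\bar S]I$. Consequently,

$$\|P^+-P^\sharp\|_F\le L\eta\sqrt n\,\big(\chi(P)+\mathrm{dev}(YP)+\mathrm{dev}(SPS)\big).\tag{C.6}$$

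*Step 3: induction in time.* Fix a small $\xi>0$. Let $\mathcal B_t\subseteq\mathcal G_t$ be the event that one of the matrices (C.5) has $\mathrm{dev}>\xi$. On $\mathcal G_t\setminus\bigcup_{s\le t}\mathcal B_s$, inequality (C.6) gives

$$\|P_{s+1}-Q_{s+1}\|_F\le(1+L\eta)\|P_s-Q_s\|_F+L\eta\xi\sqrt n\qquad(s<t).$$

Hence $\|P_t-Q_t\|_F\le L\xi\sqrt n$. On the same event, $\chi(P_t)\le\xi$ and

$$\nu(P_t)^2\le\mathrm{tr}[Z_t^2]+\xi\le\mathrm{tr}[(Q_t-I)^2]+L\xi\le M_0+L\xi.$$

For $\xi=\xi(f,r,T,\delta)$ small enough, $P_t$ is therefore regular and satisfies the three stated bounds. By induction, $\mathcal G_{t+1}^c\subseteq\mathcal G_0^c\cup\bigcup_{s\le t}\mathcal B_s$.

Lemma D.1 gives $\mathbb P(\mathcal G_0^c)\le Ce^{-cd}$. Lemma D.2 gives $\mathbb P(\mathcal B_s)\le C'e^{-c'd}$ as long as $\mathbb P(\mathcal G_s)\ge1/2$. Since $\eta\ge1/d$, there are at most $Td+1$ time steps. For large $d$, a union bound thus shows inductively that $\mathbb P(\mathcal G_s)\ge1/2$ at every step, and that the total failure probability is exponentially small. ∎

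### C.3 Proof of Theorem 4.5

**Part 1.** Let $m_0=(1-\sqrt r)^2/2$ and $\nu_t=\nu(P_t)$. By Lemma D.1, we may assume that the spectrum of $P_0$ lies in $[m_0,M_0]$. Since $\mathrm{tr}\,Q_t=1$, Lemma C.3 gives $\|Q_t-I\|_{op}\le Ce^{-\rho\eta t}$.

For a horizon $T$ to be chosen below, apply Lemma C.4 with $\delta=e^{-2\rho T}$, and put $t_0=\lfloor T/\eta\rfloor$. On the resulting event,

$$\nu_t^2\le C_2e^{-2\rho\eta t}\quad(t\le t_0),\qquad\sum_{t\le t_0}\eta\nu_t^2\le C_3,$$

where $C_2$ and $C_3$ do not depend on $T$. Define

$$M=M_0e^{C_1(C_3+1)},\qquad m=m_0e^{-C_1M(C_3+1)},$$

and let $\kappa$ be as in Lemma C.2. By (C.3), the spectrum of $P_t$ lies in $[m,M]$ as long as all earlier iterates are regular and $\sum_{s<t}\eta\nu_s^2\le C_3+1$.

Choose $\varepsilon_0\in(0,1/2]$ with $C_1M^2\varepsilon_0\le\kappa/2$ and $2\varepsilon_0^2\le\kappa$. Then choose $T=T(f,r)$ so large that the bound above gives $\nu_{t_0}\le\varepsilon_0$. We claim that

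$$\nu_t\le\varepsilon_0(1-\kappa\eta/2)^{t-t_0}\qquad\text{for all }t\ge t_0.$$

Suppose that this holds up to time $t$. Then $P_0,\dots,P_t$ are regular, and $\sum_{s\le t}\eta\nu_s^2\le C_3+2\varepsilon_0^2/\kappa\le C_3+1$. So the spectrum of $P_t$ lies in $[m,M]$, and (C.4) gives $\nu_{t+1}\le(1-\kappa\eta/2)\nu_t$. This proves the claim.

Since $\nu_t\le\|P_t-I\|_{op}$, the second inequality in (C.4) gives

$$\|P_{t+1}-I\|_{op}\le(1-\kappa\eta/2)\|P_t-I\|_{op}\qquad(t\ge t_0).$$

For $t\le t_0$ we have $\|P_t-I\|_{op}\le M$. Hence $\|P_t-I\|_{op}\le Me^{\kappa T/2}e^{-\kappa\eta t/2}$ for all $t$.

**Part 2.** We work on the event of Lemma C.4. The estimates in the proof of Lemma C.1 give $|\mathrm{tr}[P(F^{-1}-H)]|=|\mathrm{tr}[PHg(Z)F^{-1}]|\le C\chi$. The map $Q\mapsto Q(Q+\tau I)^{-1}$ is $\tau^{-1}$-Lipschitz in Frobenius norm on positive semidefinite matrices. With $\ell=\min\{n,d\}$, we have $\operatorname{rank}Q_t\le\ell$, and therefore

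$$\Big|\mathcal R_t-1+\frac1d\sum_{j\le\ell}\frac{\lambda_j(t)}{\lambda_j(t)+\tau}\Big|\le C\delta.\tag{C.7}$$

These $\ell$ eigenvalues have mean $n/\ell=\max\{1,r\}$. Jensen's inequality gives $\mathcal R_t\ge\mathcal R_{\rm fr}(r)-C\delta$ for all $t\le T/\eta$.

By Lemma D.1, there is $\zeta=\zeta(r,\delta)>0$ such that, with probability tending to one, all but $\delta\ell$ of the eigenvalues $\lambda_1(0),\dots,\lambda_\ell(0)$ exceed $\zeta$. Choose $T_0$ with $M_0^2\zeta^{-1}e^{-\rho T_0}\le\delta$. For $\eta t\ge T_0$, Lemma C.3 gives

$$\lambda_1(t)-\frac n\ell=\frac1\ell\sum_{j\le\ell}\big(\lambda_1(t)-\lambda_j(t)\big)\le C\delta,\qquad\text{and so}\qquad\frac1\ell\sum_{j\le\ell}\Big|\lambda_j(t)-\frac n\ell\Big|\le C\delta.$$

Now (C.7) yields $\mathcal R_t\le\mathcal R_{\rm fr}(r)+C\delta$. If $r=1$, the same bound gives $\mathrm{tr}[(Q_t-I)^2]\le C\delta$, and hence $\mathrm{tr}[(P_t-I)^2]\le C\delta$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

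## D Auxiliary Results

**Lemma D.1.** *With probability at least $1-Ce^{-cd}$, we have $\|P_0\|_{op}\le2(1+\sqrt r)^2$ and, if $r\ne1$, the largest $\min\{n,d\}$ eigenvalues of $P_0$ are at least $(1-\sqrt r)^2/2$. If $r=1$, then for each $\delta>0$ there is $\zeta>0$ such that, with probability tending to one, at most $\delta n$ eigenvalues of $P_0$ lie in $[0,\zeta]$.*

*Proof.* The matrix $B_0$ is obtained by normalizing the rows of a matrix with independent $\mathcal N(0,1/d)$ entries. Fix $u>0$. Except with exponentially small probability, all row norms of this Gaussian matrix lie in $[1-u,1+u]$, and its $\min\{n,d\}$ singular values lie in $[|1-\sqrt r|-u,\,1+\sqrt r+u]$ [DS01, Theorem II.13]. For $r=1$, the empirical law of its squared singular values converges in probability to the Marchenko–Pastur law, which has no atom at zero [MP67]. Normalizing the rows multiplies each singular value by a factor in $[(1+u)^{-1},(1-u)^{-1}]$. ∎

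**Lemma D.2.** *Let $\mathcal G\subseteq(\mathbb S^{d-1})^n$ be invariant under row permutations, with $\mathbb P(\mathcal G)\ge1/2$. Let $X:\mathcal G\to\mathbb R^{n\times n}$ be $L$-Lipschitz in Frobenius norm and satisfy $\|X\|_{op}\le L$. Assume that $X(\pi B)=\pi X(B)\pi^\top$ for every permutation matrix $\pi$. Then, for every $\xi>0$,*

$$\mathbb P\big(\mathcal G\cap\{\mathrm{dev}(X)>\xi\}\big)\le C'e^{-c'd},$$

*where $C',c'>0$ depend only on $L,\xi,r$.*

*Proof.* We use concentration on products of spheres, which follows by tensorizing the logarithmic Sobolev inequality [Led01, Chapter 5]. It states that there are absolute constants $C,c>0$ such that, for $d\ge3$, any $n$ and any set $\mathcal A\subseteq(\mathbb S^{d-1})^n$ of measure at least $1/4$,

$$\mathbb P\big(\mathrm{dist}_F(B_0,\mathcal A)>u\big)\le Ce^{-cdu^2}.$$

Let $m_{ij}$ be the smallest median of $X_{ij}$ conditionally on $\mathcal G$. Apply the inequality to the sets $\mathcal G\cap\{X_{ij}\le m_{ij}\}$ and $\mathcal G\cap\{X_{ij}\ge m_{ij}\}$, and take a union bound. This shows that $|X_{ij}-m_{ij}|\le\xi/3$ for all $i,j$, outside a subset of $\mathcal G$ of measure at most $Cn^2e^{-cd\xi^2/L^2}$.

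By equivariance, $m_{ij}$ depends only on whether $i=j$. So the diagonal entries are within $2\xi/3$ of one another, and hence within $2\xi/3$ of $\mathrm{tr}X$. The off-diagonal entries are also within $2\xi/3$ of one another. Since $\|X\|_{op}\le L$, one of them has modulus at most $L/\sqrt{n-1}$, which is at most $\xi/3$ for large $d$. Thus $\mathrm{dev}(X)\le\xi$. ∎
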